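# Imbalance versus Interaction: A Sharp Worst-Case Threshold for Token-Wise Multi-Objective On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective on-policy distillation (MOPD) merges single-objective teachers through a target built one token at a time. We determine when such a target can guarantee the joint objective at every sequence length $T$. We consider $m\ge2$ optimal KL-regularized teachers with a common reference policy and penalty $\beta$, under two assumptions at every prefix. First, the leading teacher holds at least a share $\alpha$ of the token-level gain (*imbalance*), which is automatic for $\alpha=1/m$. Second, a ratio measuring the dependence among the objectives stays in a window $[a,\kappa a]$ (*interaction*).

If $\kappa(1-\alpha)\le1$, adding the teachers' logit shifts gives an expected joint objective of at least the optimal KL-regularized value minus $\beta(\kappa-1)\log\kappa$, however long the sequence or strong the teachers. If $\kappa(1-\alpha)>1$, every rule that reads only next-token distributions along the current prefix loses $\Omega(\beta T)$ on some task. For $1<\kappa<1/(1-\alpha)$, we find the smallest coefficient that converts a student's distillation loss into a length-free guarantee. It is attained by giving every teacher the weight $\alpha\kappa/(\kappa-1)>1$. More generally, constant weights are exactly minimax among token-wise rules at every finite length, even when the bounds on imbalance and interaction vary by position.

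**Keywords:** Generative Recommendation; Multi-Objective Alignment; On-Policy Distillation

## 1 Introduction

Generative recommendation (GR) retrieves an item by decoding a sequence of semantic tokens [1]. A deployed recommender must serve several objectives, such as clicks and purchases, and it commits to each token before seeing the consequences. Language models trained for several skills face the same difficulty on much longer sequences.

**Multi-Objective On-Policy Distillation.** MOPD trains one teacher per objective. It then fits a student, on the student's own rollouts, to a combination of the teachers' next-token distributions [2, 3]. Yang et al. [4] brought this recipe to GR. They observed that at a given token one teacher is usually further from the initial student than the other, and they weighted the teachers in proportion to these distances.

They proved that this method, KL-MOPD, improves on equal weights for two teachers. Their sufficient condition can hold only if the objectives have range $O(\beta T^{-3/2})$, where $\beta$ is the KL penalty and $T$ the length (Section 4). They leave more teachers and language tasks to future work. Behind these questions lies a more basic one: *when can token-wise supervision deliver the joint objective, and which target is best?*

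**Challenges in MOPD.** Two obstacles stand in the way.

- *Normalized weights dilute the teachers.* Weights that sum to one can fall short of the jointly trained value by an amount linear in $T$, even when the teachers agree.
- *Next-token distributions hide later interaction.* Two tokens may look identical to every teacher, although the objectives agree after one and conflict after the other. For general approximate value functions, even a constant error of this kind accumulates with $T$ [17].

**Our Results.** We show that for teachers the hidden errors need not accumulate, and we find exactly when they do in the worst case. The answer compares the token-level *imbalance* $\alpha$, an on-policy version of the phenomenon reported in [4], with the *spread* $\kappa$ of the interaction among objectives. Suppose the teachers are optimal and these bounds hold at every prefix, with a fixed interaction window. Then a token-wise rule can match the optimal regularized value, up to a length-free constant, if and only if

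$$\kappa(1-\alpha)\le 1 .$$

With no assumption on imbalance, the threshold is $\kappa=2$ for two teachers and $\kappa=m/(m-1)$ for $m$ teachers.

The target that attains the threshold adds the teachers' logit shifts, with extrapolation when the student fits imperfectly. Such targets are already in use [7–11]. Our contribution is the guarantee, the threshold and the proof of optimality.

> **Our Contributions** (for optimal teachers, under per-prefix bounds on imbalance and interaction)
>
> - We prove a sharp threshold between bounded and linearly growing worst-case loss, for any number of teachers and with no bound on the objectives. A fixed amount of lookahead does not move it (Theorem 3.1).
> - We compute the minimax loss of token-wise distillation at every length and show that a constant teacher weight attains it (Theorem 3.2).
> - Below the threshold, we bound the joint objective of any student, and of any list it retrieves, in terms of its distillation loss (Corollary 3.3).

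## 2 Preliminaries

We formulate the task in Section 2.1, define token-wise distillation in Section 2.2, and describe its pitfalls in Section 2.3.

### 2.1 Task Formulation

**Generative Recommendation.** We fix a user request and omit it from the notation. An item is a sequence $y\in\mathcal V^T$ over a finite vocabulary. For a prefix $s$ of length $|s|$, we write $sv$ for its extension by a token $v$. The empty prefix is $\varnothing$, and complete items also count as prefixes. The reference policy $\pi_0$ has full support. We write $\log^+=\max\{\log,0\}$.

**Single-Objective Teachers.** There are $m\ge2$ real-valued objectives $u_1,\dots,u_m$, and the joint objective is $u=\sum_j u_j$. As in [4, 5], teacher $j$ maximizes $\mathbb E_\pi u_j-\beta\,\mathrm{KL}(\pi\|\pi_0)$, so

$$\pi_j(y)\propto\pi_0(y)\,e^{u_j(y)/\beta}.$$

A *task* consists of $\mathcal V$, $\pi_0$ and the objectives.

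**The Benchmark.** Define

$$J_\eta(\pi)=\mathbb E_\pi u-\eta\beta\,\mathrm{KL}(\pi\|\pi_0),\qquad J^\star=\max_\pi J_1(\pi)=\beta\log\mathbb E_{\pi_0}e^{u/\beta}.$$

Thus $J^\star$ is the value of joint training with the teachers' penalty. We score a student by $J_\eta$ with $\eta\in[0,1)$. The case $\eta=0$ is the additive joint objective of [4]. Larger $\eta$ also charges the student for leaving the reference.

### 2.2 Token-Wise On-Policy Distillation

**Token-Wise Rules.** A *token-wise rule* assigns a target $q(\cdot|s)$ to each prefix. The target may be any function of $s$ and of the next-token distributions of $\pi_0,\dots,\pi_m$ at $s$ and its ancestors. The function may be tuned to the distribution of requests. A rule with *lookahead* $k$ may also read these distributions up to $k$ tokens beyond $s$ or any of its ancestors.

The student's distillation loss is

$$\mathcal L_q(\pi)=\mathbb E_{y\sim\pi}\sum_{t=1}^T\mathrm{KL}\big(\pi(\cdot|y_{<t})\,\|\,q(\cdot|y_{<t})\big)=\mathrm{KL}(\pi\|q).$$

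At a fixed prefix, a weighted average of reverse KL losses equals the KL to the weighted geometric mean of the teachers, plus a constant [4, 6]. So MOPD and KL-MOPD are token-wise rules when sampled prefixes are treated as data, which is the version analyzed in [4, Appendix A]. Methods that differentiate through the prefix distribution lie outside this class.

**The Gap of a Target.** We seek guarantees of the form

$$J_\eta(\pi)\ \ge\ J^\star-\beta\big(C\,\mathcal L_q(\pi)+c\big)\qquad\text{for every student }\pi.\tag{2.1}$$

For $C\in(\eta,\infty]$, let $\mathrm{Gap}(q)$ be the smallest $c$ for which (2.1) holds. The case $C=\infty$ means a perfectly fitted student: only $\pi=q$ is considered, and the loss term is zero. A guarantee is *length-free* if $c$ is bounded uniformly in $T$.

### 2.3 The Pitfalls of Token-Wise Targets

**Observation 1: Normalized Weights Dilute the Teachers.** Let $\pi_0$ emit independent bits, each equal to 1 with probability $1/10$. Let $u_j(y)=\frac{\beta\log9}{m}\sum_t y_t$ for every $j$, so that $J^\star=\beta T\log1.8$.

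All teachers coincide, so any weights summing to one return that teacher. It emits 1 with probability at most $1/4$. Its joint objective is therefore below $J^\star$ by at least $\frac12\beta T\log1.08$.

**Observation 2: Later Interaction Is Invisible.** Adding the logit shifts solves this example exactly, but it is not exact in general [13–15]. Each teacher reports how a token affects its own objective. None reports whether the objectives will remain compatible afterwards.

> **Challenge.** A token-wise rule can misjudge later compatibility at every step. When can its total loss nevertheless stay bounded?

## 3 Methodology

Section 3.1 defines the target and the two quantities that govern it. Section 3.2 states the results.

### 3.1 Imbalance, Interaction and Extrapolated Targets

**Extrapolated Targets.** Let

$$h(s,v)=\prod_{j=1}^m\frac{\pi_j(v|s)}{\pi_0(v|s)},\qquad z(s)=\mathbb E_{v\sim\pi_0(\cdot|s)}h(s,v),\qquad q_\lambda(v|s)\propto\pi_0(v|s)\,h(s,v)^\lambda .$$

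The target $q_\lambda$ adds every teacher's logit shift with weight $\lambda$. Vanilla MOPD is the case $\lambda=1/m$.

**Measuring Imbalance.** The *gain* of teacher $j$ at $s$ is

$$g_j(s)=\mathbb E_{v\sim q_1(\cdot|s)}\log\frac{\pi_j(v|s)}{\pi_0(v|s)}.$$

For $\alpha\in[1/m,1)$, a prefix is *$\alpha$-imbalanced* if $\max_j g_j(s)\ge\alpha\sum_j g_j(s)$. A task is $\alpha$-imbalanced if all its incomplete prefixes are.

Every task is $1/m$-imbalanced. A prefix with $\sum_jg_j(s)\le0$ satisfies the condition for every $\alpha$ in this range. If the ratios $\pi_j/\pi_0$ are independent under $\pi_0(\cdot|s)$, then $g_j(s)=\mathrm{KL}(\pi_j(\cdot|s)\|\pi_0(\cdot|s))$. The leading teacher's share is then a per-prefix analogue of the largest KL-MOPD weight.

**Measuring Interaction.** The *interaction ratio* is

$$\rho(s)=\frac{\mathbb E_{\pi_0}[e^{u/\beta}\mid s]}{\prod_j\mathbb E_{\pi_0}[e^{u_j/\beta}\mid s]}.$$

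It equals 1 if the objectives are independent given $s$, and in particular at complete items. Values above 1 indicate later agreement, and values below 1 indicate later conflict.

A task has *spread* $\kappa\ge1$ with levels $a_0,\dots,a_T>0$ if

$$a_{|s|}\le\rho(s)\le\kappa\,a_{|s|}\quad\text{for every prefix }s .$$

The levels absorb interaction that depends only on position. Their total rise $\Gamma=\sum_{t=1}^T\log^+(a_t/a_{t-1})$ measures systematic conflict. For a fixed window $[a,\kappa a]$, we have $\Gamma=0$.

### 3.2 Analysis of Token-Wise Distillation

**Theoretical Guarantees.** Fix $m\ge2$, $\beta>0$, $\alpha\in[1/m,1)$, $\eta\in[0,1)$ and $C\in(\eta,\infty]$. Set

$$D=C-\eta,\qquad \theta=\frac{(1-\eta)\alpha}{1-\alpha},\qquad \lambda=1+\frac{1-\eta}{C},\qquad \kappa^\star=\frac{(1+\theta)(1+D)}{1+\theta+D}.$$

Formulas at $C=\infty$ are read as limits, so there $\lambda=1$ and $\kappa^\star=1+\theta$.

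> **Theorem 3.1** (*Sharp Threshold*).
>
> **(i)** If $\kappa\le\kappa^\star$, every $\alpha$-imbalanced task with spread $\kappa$ satisfies
> $$\mathrm{Gap}(q_\lambda)\le\omega\,(\log\kappa+\Gamma),\qquad\text{where}\quad\omega=\frac{(\kappa-1)(1+D)}{1+D-\kappa}\le\theta .$$
>
> **(ii)** If $\kappa>\kappa^\star$, fix a window $[a,\kappa a]$ containing 1. Over $\alpha$-imbalanced tasks of length $T$ with $\rho$ in this window,
> $$\inf_{\text{rules}}\ \sup_{\text{tasks}}\ \mathrm{Gap}=\gamma T+O(1),$$
> where $\gamma>0$ is determined by (A.7). Every rule with lookahead $k$ has worst-case gap at least $\gamma\lfloor T/(k+1)\rfloor-O(1)$. The $O(1)$ terms depend on neither $T$ nor $k$.

All proofs are in Appendix A. Three cases of the threshold for a fixed window are as follows.

| Setting | A length-free guarantee exists iff | Weight $\lambda$ |
|---|---|---|
| Joint objective, perfect student | $\kappa(1-\alpha)\le1$ | $1$ |
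| Joint objective, finite $C$ | $1-1/\kappa\le\alpha C/(C+1)$ | $1+1/C$ |
| Score $J_\eta$, perfect student, $\alpha=1/m$ | $(m-1)(\kappa-1)\le1-\eta$ | $1$ |

The intuition for the first row is an accounting argument. A step with $\log z=-\delta<0$ costs the student at most $\delta$ in $\log h$. A step with $\log z=\delta>0$ pays at least $\delta/(1-\alpha)$, because agreement between teachers shows up in their next-token distributions and can be exploited. A student that cannot see $\rho$ may meet up to $\kappa$ units of conflict per unit of agreement. The two effects balance at $\kappa=1/(1-\alpha)$.

The next result asks whether weights that vary across tokens could do better.

> **Theorem 3.2** (*Constant Weights Are Exactly Minimax*). Fix $T$, numbers $\alpha_1,\dots,\alpha_T\in[1/m,1)$, compact intervals $I_0,\dots,I_{T-1}\subset(0,\infty)$, and $I_T=\{1\}$. Consider all tasks in which $\rho(s)\in I_{|s|}$ for every $s$, and every prefix of length $t-1$ is $\alpha_t$-imbalanced. Then
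> $$\inf_{\text{rules}}\ \sup_{\text{tasks}}\ \mathrm{Gap}\;=\;\sup_{\text{tasks}}\ \mathrm{Gap}(q_\lambda)\;=\;R,$$
> where $R$ is the value of the scalar recursion (A.6). For each $\delta>0$, there is one finite family of such tasks on which every rule has gap at least $R-\delta$ for some member. When $C=\infty$, this holds on average over the family.

The hard family is chosen before the rule. The lower bound therefore also covers rules, such as KL-MOPD, that are calibrated on that family of requests.

**Trained Students and Retrieval.** Solving $\kappa=\kappa^\star$ for $C$ gives the best exchange rate between distillation loss and the joint objective.

> **Corollary 3.3** (*From Distillation Loss to the Joint Objective*). Consider an $\alpha$-imbalanced task with spread $1<\kappa<1/(1-\alpha)$. Let $q=q_\lambda$, where
> $$\lambda=\frac{\alpha\kappa}{\kappa-1},\qquad C=\frac{\kappa-1}{1-\kappa(1-\alpha)},\qquad c=\frac{\alpha}{1-\alpha}(\log\kappa+\Gamma).$$
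> For every student $\pi$, every item set $S$ with $\pi(S)>0$, and every $\tau\ge0$:
>
> (a) $\mathbb E_\pi u\ge J^\star-\beta\,(c+C\,\mathcal L_q(\pi))$.
>
> (b) $\mathbb E_\pi[u\mid S]\ge J^\star-\beta\,\big(c+C\,(\mathcal L_q(\pi)+\log2)/\pi(S)\big)$.
>
> (c) $\Pr_{y\sim q}\big[u(y)\le J^\star-\beta(c+C\tau)\big]\le e^{-\tau}$.
>
> Even for a fixed window, no token-wise rule satisfies (a) on all such tasks with a smaller $C$ and a length-free constant.

Part (b) applies to the list returned by beam search. For $\alpha=1/m$, the teacher weights in the corollary sum to $\kappa/(\kappa-1)$, whatever the number of teachers. The benchmark is also tied to the discrepancies used by KL-MOPD, through the identity

$$J^\star-\mathbb E_{\pi_0}u=\beta\sum_j\mathrm{KL}(\pi_0\|\pi_j)+\beta\log\rho(\varnothing).$$

**Robustness.** The upper bound extends to suboptimal teachers and to prefixes that leave the window.

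> **Proposition 3.4** (*Imperfect Teachers and Violated Windows*). Let $\kappa\le\kappa^\star$. Let $\pi_1,\dots,\pi_m$ be any full-support policies for which every incomplete prefix is $\alpha$-imbalanced, and let $u$ be any objective. Redefine $\rho(s)=\mathbb E_{\pi_0}[e^{u/\beta}\mid s]\prod_j\pi_0(s)/\pi_j(s)$. Let $\tilde\rho$ be $\rho$ clipped to $[a_{|s|},\kappa a_{|s|}]$, and suppose no clipping occurs at $\varnothing$ or at complete items. Then every student satisfies (2.1) for $q_\lambda$, with
> $$c=\omega(\log\kappa+\Gamma)+\mathbb E_{y\sim\pi}\sum_{t=1}^T\varepsilon(y_{<t}),\qquad\varepsilon(s)=(1+\omega)\log^+\frac{\tilde\rho(s)}{z(s)\,\mathbb E_{v\sim q_1(\cdot|s)}\tilde\rho(sv)} .$$

For optimal teachers, the two definitions of $\rho$ differ by a constant factor. The term $\varepsilon(s)$ vanishes unless $s$ or one of its children is clipped, and it is charged only along the student's own rollouts.

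## 4 Examples

We report no experiments. The following families show where the assumptions hold; they are verified in Appendix A.5.

**Bounded Objectives.** For two teachers with $0\le u_j\le L$, the ratio $\rho$ stays in a fixed window with $\kappa=\cosh^4(L/2\beta)$. This is below 2 whenever $L\le1.2\beta$. The target $q_1$ then has joint objective at least $J^\star-O(L^4/\beta^3)$ at every length.

For comparison, the theorem of [4] compares two weightings with each other. It needs a statistic $S_{\mathrm{KL}}$ to exceed $c_TL^3/\beta^3$, with $c_T=\Theta(T^{3/2})$. Hoeffding's lemma gives $S_{\mathrm{KL}}\le\sum_j\mathrm{KL}(\pi_0\|\pi_j)\le L^2/(4\beta^2)$, so that condition forces $L<\beta/(4c_T)$.

**Strong Teachers on Nearly Independent Objectives.** Suppose the objectives are independent given every prefix under some full-support policy $\mu$. Suppose also that $\pi_0(y)/\mu(y)$ varies by a factor of at most $M$. Then $\rho\in[M^{-m},M^m]$, whatever the length and the range of the objectives. For two teachers, $M\le2^{1/4}$ suffices for a length-free guarantee.

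**Token-Additive Objectives.** If $\pi_0$ has independent tokens and each objective is a sum over positions, then $\rho$ depends only on position. Here $\kappa=1$ and $\omega=0$, however strongly the objectives conflict. This covers Observation 1.

## 5 Related Work

**Multi-Objective On-Policy Distillation.** KL-MOPD [4] and TrustMOPD [6] choose normalized token-wise weights. Di et al. [16] prove learning guarantees relative to an aggregated target, whereas we study the quality of the target itself. Δ-MOPD [8] composes the teachers' logit shifts. ExOPD [9] introduced reward extrapolation into on-policy distillation and found it helpful empirically. Theorem 3.2 identifies a sense in which combining these two ideas is optimal.

**Policy Composition.** Logit arithmetic appears in [7, 10]. Kumar et al. [11], following Bradley et al. [12], prove that it composes models correctly when they act on disjoint positions. Haarnoja et al. [13] bound the error of averaging soft Q-functions, and Hunt et al. [14] give the exact correction. The recursion for $\rho$ in (A.1) is a version of their identity. Kurennoy et al. [15] correct locally normalized products using extra rollouts. On a fixed tree, they also show that the uncorrected KL error is of fourth order when the policies nearly agree. Our guarantee allows strong, overlapping teachers and needs no correction step.

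**Guidance by Approximate Values.** The closest results are those of Rohatgi et al. [17]. They show that token-wise guidance amplifies a constant error in a general value function, but not in the implicit value function of a single model. A product of $m$ teachers lies between these cases, and Theorem 3.1 gives the exact error it can tolerate.

Zhu and Lu [18] obtain accurate token-wise sampling from Bellman errors of order $1/T$. Golowich et al. [19] show that a growing number of particles is needed for myopic sampling. Our guarantees concern objective values and do not assert accurate sampling. The proof uses a potential function in the style of Burkholder's method [20].

## 6 Conclusion and Future Directions

For optimal teachers under per-prefix bounds on imbalance and interaction, we have determined the worst-case performance of token-wise multi-objective distillation. With a fixed window, the loss is bounded up to an explicit threshold and linear in the length beyond it. A constant teacher weight is minimax on both sides.

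The benchmark is the regularized value $J^\star$, which is at most the unregularized objective of the jointly trained policy. The guarantees concern the sum of the objectives, not each one separately. The lower bounds are worst-case and do not exclude gains from adaptive weights on particular data. Two directions remain: (i) measuring $\rho$ on deployed teachers, which (A.1) permits from rollouts without reward labels, and (ii) finding the threshold when each objective has several teachers.

## References

1. S. Rajput et al. Recommender systems with generative retrieval. NeurIPS, 2023.
2. R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. ICLR, 2024.
3. Ma et al. MOPD, 2026; as cited in [4].
4. W. Yang, Y. Wang, Y. Gao, H. Deng, J. Hu, J. Cao, J. Chen. KL-MOPD: Discrepancy-aware multi-objective on-policy distillation for generative recommendation. arXiv, October 2026.
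5. R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
6. J. Sun et al. Distill what you trust: Reliability-aware multi-teacher on-policy distillation. arXiv:2609.23697.
7. A. Liu et al. DExperts: Decoding-time controlled text generation with experts and anti-experts. ACL, 2021.
8. Y. Xu et al. Composing what each teacher learned: Delta distillation for multi-teacher on-policy learning. arXiv:2610.10460.
9. W. Yang, W. Liu, R. Xie, K. Yang, S. Yang, Y. Lin. Learning beyond teacher: Generalized on-policy distillation with reward extrapolation. arXiv:2602.12125.
10. K. Hamidieh, G. Daras, A. Torralba. PoEM: Predicting RL outcomes from existing policies. arXiv:2609.30226.
11. A. Kumar, M. S. Bucarelli, E. Natale. Compositional generalization in autoregressive models via logit composition. arXiv:2605.28304.
12. A. Bradley et al. Mechanisms of projective composition of diffusion models. ICML, 2025.
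13. T. Haarnoja et al. Composable deep reinforcement learning for robotic manipulation. arXiv:1803.06773.
14. J. Hunt, A. Barreto, T. Lillicrap, N. Heess. Composing entropic policies using divergence correction. ICML, 2019.
15. A. Kurennoy, R. Yarullin, F. Reid. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480.
16. Q. Di et al. Understanding off- vs on-policy distillation: A tale of distinct training objectives. arXiv:2609.38666.
17. D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.
18. Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.
19. N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
20. D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. Annals of Probability 12, 1984.

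## Appendix A: Proofs

**Proof Overview.** Lemma A.1 bounds the loss of $q_\lambda$ in one step, and Lemma A.2 shows that no rule can improve this bound. Lemma A.3 gives a potential that controls the sum over steps. We prove the upper bounds in A.2, reduce the minimax problem to a scalar recursion in A.3, and solve the recursion above the threshold in A.4.

### A.1 Preliminary Results

**Notation.** For a finitely supported law $\nu$, let $\mathcal M_\nu(f)=D\log\mathbb E_\nu e^{f/D}$, read as $\mathbb E_\nu f$ when $D=\infty$. If $\nu$ is a law on the reals, $\bar\nu$ denotes its mean. For $b\ge0$, let

$$\ell_b(z)=\log z+b\log^+z .$$

Note that $\ell_b(zz')\le\ell_b(z)+\ell_b(z')$.

**Two Identities.** With $Z_j(s)=\mathbb E_{\pi_0}[e^{u_j/\beta}\mid s]$, we have $\pi_j(v|s)/\pi_0(v|s)=Z_j(sv)/Z_j(s)$. The tower property and a telescoping sum give

$$\rho(s)=z(s)\,\mathbb E_{v\sim q_1(\cdot|s)}\rho(sv),\qquad\frac{J^\star-u(y)}\beta=\log\frac{\rho(\varnothing)}{\rho(y)}-\sum_{t=1}^T\log h(y_{<t},y_t).\tag{A.1}$$

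The same calculation proves both identities for the ratio defined in Proposition 3.4.

**The One-Step Operator.** Fix a prefix and omit it. For a target $q$ and a function $f:\mathcal V\to\mathbb R$, define

$$\mathcal B_q(f)=\max_\sigma\Big\{\mathbb E_\sigma[f-\log h]+\eta\,\mathrm{KL}(\sigma\|\pi_0)-C\,\mathrm{KL}(\sigma\|q)\Big\}.$$

The maximum is over next-token distributions, and only $\sigma=q$ is allowed when $C=\infty$. For finite $C$, the coefficient of $\mathbb E_\sigma\log\sigma$ is $-D<0$. The Gibbs variational principle therefore gives

$$e^{\mathcal B_q(f)/D}=\sum_v q(v)^{C/D}\,\pi_0(v)^{-\eta/D}\,h(v)^{-1/D}\,e^{f(v)/D}.\tag{A.2}$$

For $C=\infty$, we have $\mathcal B_q(f)=\mathcal B_q(0)+\mathbb E_qf$.

For optimal teachers, $\rho(y)=1$. The KL chain rule, (A.1) and backward induction then give

$$\mathrm{Gap}(q)=\log\rho(\varnothing)+W(\varnothing),\qquad W(y)=0,\quad W(s)=\mathcal B_{q(\cdot|s)}\big(v\mapsto W(sv)\big).\tag{A.3}$$

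> **Lemma A.1** (*One-Step Bound*). At an $\alpha$-imbalanced prefix, every $f$ satisfies
> $$\mathcal B_{q_\lambda}(f)\le\mathcal M_{q_1}(f)-\ell_\theta(z).$$

*Proof.* Let $\psi(w)=\log\mathbb E_{\pi_0}h^w$, a convex function with $\psi(1)=\log z$. Let $K=\mathrm{KL}(q_1\|\pi_0)=\psi'(1)-\psi(1)$.

Each gain satisfies $g_j=K-\mathrm{KL}(q_1\|\pi_j)\le K$, and $\sum_jg_j=\psi'(1)=K+\log z$. Imbalance thus gives $K\ge\alpha(K+\log z)$. Since $K\ge0$ as well,

$$(1-\eta)K\ge\theta\log^+z.\tag{A.4}$$

For finite $C$, substitute $q_\lambda=\pi_0h^\lambda e^{-\psi(\lambda)}$ into (A.2). Because $C\lambda=D+1$,

$$\mathcal B_{q_\lambda}(f)=\mathcal M_{q_1}(f)+D\psi(1)-C\psi(\lambda).$$

Convexity gives $C\psi(\lambda)\ge C\psi(1)+(1-\eta)\psi'(1)$. Hence

$$\mathcal B_{q_\lambda}(f)\le\mathcal M_{q_1}(f)-\log z-(1-\eta)K .$$

For $C=\infty$, this holds with equality by direct calculation. Applying (A.4) finishes the proof. ∎

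> **Lemma A.2** (*A Step That Is Tight for Every Rule*). For every $z>0$ and $\delta>0$, there are full-support distributions $\pi_0,\dots,\pi_m$ on $\{0,1\}^2$ that are $\alpha$-imbalanced, have normalizer exactly $z$, and satisfy
> $$\mathcal B_q(0)\ge-\ell_\theta(z)-\delta\quad\text{for every }q.$$
> This remains true after appending a coordinate that is independent and uniform under every model.

*Proof.* Take $\sigma=q$ and use the Gibbs inequality $\mathbb E_q\log h-\mathrm{KL}(q\|\pi_0)\le\log z$. This gives

$$\mathcal B_q(0)\ge-(1-\eta)\log\max_vh(v)-\eta\log z .$$

It therefore suffices to arrange

$$\log\max_vh(v)\le\log z+\tfrac{\alpha}{1-\alpha}\log^+z+\delta.\tag{A.5}$$

An appended uniform coordinate changes none of $z$, $\max h$ and $g_j$.

*Case $z\le1$.* Let all models other than $\pi_1,\pi_2$ be uniform. Set

$$\pi_1(b)=\frac{1+(-1)^{b_1}\sqrt{1-z}}4,\qquad\pi_2(b)=\frac{1-(-1)^{b_1}\sqrt{1-z}}4 .$$

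Then $h\equiv z$, so (A.5) holds. Imbalance holds because $\sum_jg_j=\log z\le0$.

*Case $z>1$.* Set

$$d=\frac{\log z}{m-1},\qquad d'=\frac{(\alpha m-1)d}{1-\alpha}+\frac\delta2>0 .$$

The two bits are independent under every model. The first equals 1 with probability $p$ under $\pi_0$, and with probability $1-\xi$ under each teacher. The second equals 1 with probability $1-\xi$ under $\pi_1$, and with probability $e^{-d'}$ under every other model. The normalizer is

$$N(p,\xi)=(1-\xi)^mp^{1-m}+\xi^m(1-p)^{1-m}.$$

At $(e^{-d},0)$, we have $N=z$ and $\partial_pN\ne0$. By the implicit function theorem, for small $\xi>0$ we can choose $p=p(\xi)$ with $N=z$ exactly and $p(\xi)\to e^{-d}$.

As $\xi\to0$, the law $q_1$ puts mass $O(\xi)$ off the token $(1,1)$, while all log-ratios are $O(\log(1/\xi))$. Hence $g_1\to d+d'$ and $g_j\to d$ for $j\ge2$. Moreover,

$$\log\max h\ \to\ md+d'=\frac{\log z}{1-\alpha}+\frac\delta2 .$$

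The choice of $d'$ gives the strict inequality $d+d'>\alpha(md+d')$. So imbalance and (A.5) both hold for small $\xi$. ∎

**The Potential.** On $(0,1+D)$, define

$$\Phi(x)=D\log\Big(1+\frac{1-x}D\Big),\qquad\varphi(x)=-x\Phi'(x)=\frac{x}{1+(1-x)/D}.$$

For $D=\infty$, these are $\Phi(x)=1-x$ and $\varphi(x)=x$.

> **Lemma A.3** (*Properties of the Potential*).
>
> (a) $\mathcal M_\nu(\Phi)=\Phi(\bar\nu)$ for every finitely supported $\nu$ on $(0,1+D)$.
>
> (b) $\varphi$ is strictly increasing, with $\varphi(1)=1$ and $\varphi(\kappa^\star)=1+\theta$.
>
> (c) If $\kappa\le\kappa^\star$, then $\omega\le\theta$, and all $x,x'\in[1,\kappa]$ satisfy
> $$\Phi(x')\le\Phi(x)+\ell_\omega(x/x'),\qquad-\omega\log\kappa\le\Phi(x)+\log x\le0 .$$

*Proof.* Part (a) holds because $e^{\Phi/D}$ is affine for finite $D$, and $\Phi$ is affine for $D=\infty$. Part (b) follows by substitution; note that $\kappa^\star<1+D$.

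For (c), we have $\varphi(\kappa)=1+\omega$. So $\omega\le\theta$, and $1\le\varphi\le1+\omega$ on $[1,\kappa]$. The first inequality now follows from

$$\Phi(x')-\Phi(x)=\int_{x'}^x\varphi(w)\,\frac{dw}w .$$

Setting either argument to 1 and using $\Phi(1)=0$ gives the second. ∎

### A.2 Proof of Theorem 3.1(i) and Proposition 3.4

We use only the identities (A.1), so the argument covers both statements. In Theorem 3.1(i), take $\tilde\rho=\rho$; then $\varepsilon\equiv0$ by (A.1).

**One Step.** Let $x(s)=\tilde\rho(s)/a_{|s|}\in[1,\kappa]$. Fix $s$ of length $t-1$, and put

$$\bar x=\mathbb E_{v\sim q_1}x(sv),\qquad\tilde z=\frac{\tilde\rho(s)}{\mathbb E_{v\sim q_1}\tilde\rho(sv)} .$$

Then $x(s)/\bar x=z\cdot(\tilde z/z)\cdot(a_t/a_{t-1})$. Since $\omega\le\theta$ and $\ell_\omega(\tilde z/z)\le\varepsilon(s)$,

$$\ell_\omega\big(x(s)/\bar x\big)\le\ell_\theta(z)+\varepsilon(s)+\ell_\omega(a_t/a_{t-1}).$$

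Lemmas A.1 and A.3 now give

$$\mathcal B_{q_\lambda}\big(v\mapsto\Phi(x(sv))\big)\le\Phi(\bar x)-\ell_\theta(z)\le\Phi(x(s))+\varepsilon(s)+\ell_\omega(a_t/a_{t-1}).$$

**Summing Along the Student's Rollouts.** In the definition of $\mathcal B$, take $\sigma=\pi(\cdot|s)$. Average over $s\sim\pi$ and sum over $t$. The potential telescopes, leaving

$$\begin{aligned}&\mathbb E_\pi\Big[\Phi(x(y))-\sum_t\log h(y_{<t},y_t)\Big]+\eta\,\mathrm{KL}(\pi\|\pi_0)-C\mathcal L_{q_\lambda}(\pi)\\&\qquad\le\Phi(x(\varnothing))+\log\frac{a_T}{a_0}+\omega\Gamma+\mathbb E_\pi\sum_t\varepsilon(y_{<t}).\end{aligned}$$

There is no clipping at $\varnothing$ or $y$, so $\rho(\varnothing)/\rho(y)=a_0x(\varnothing)/(a_Tx(y))$. By (A.1),

$$\begin{aligned}\frac{J^\star-J_\eta(\pi)}\beta-C\mathcal L_{q_\lambda}(\pi)\le{}&(\Phi+\log)(x(\varnothing))-\mathbb E_\pi(\Phi+\log)(x(y))\\&+\omega\Gamma+\mathbb E_\pi\sum_t\varepsilon(y_{<t}).\end{aligned}$$

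By Lemma A.3(c), the first two terms on the right total at most $\omega\log\kappa$. ∎

### A.3 Proof of Theorem 3.2

**The Scalar Recursion.** Let $\theta_t=(1-\eta)\alpha_t/(1-\alpha_t)$ and $F_T(1)=0$. For $r\in I_{t-1}$, define

$$F_{t-1}(r)=\sup_\nu\big\{\mathcal M_\nu(F_t)-\ell_{\theta_t}(r/\bar\nu)\big\},\qquad R=\sup_{r\in I_0}\{\log r+F_0(r)\}.\tag{A.6}$$

Here $\nu$ ranges over finitely supported laws on $I_t$. By induction, each $F_t$ is bounded.

**Upper Bound.** For $q=q_\lambda$, we show by backward induction that $W(s)\le F_{|s|}(\rho(s))$. This is clear at complete items.

Let $|s|=t-1$, and let $\nu$ be the law of $\rho(sv)$ for $v\sim q_1(\cdot|s)$. By (A.1), $z(s)=\rho(s)/\bar\nu$. Lemma A.1 and the induction hypothesis give

$$W(s)\le\mathcal M_\nu(F_t)-\ell_{\theta_t}(\rho(s)/\bar\nu)\le F_{t-1}(\rho(s)).$$

By (A.3), $\mathrm{Gap}(q_\lambda)\le R$.

**Constructing the Hard Family.** Fix $\delta>0$. We assign each prefix a *type*, which will equal its interaction ratio.

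The root has a type $r_0\in I_0$ that attains $R$ to within $\delta$. Recursively, for each type $r$ that can occur at length $t-1$, choose a law $\nu_{t,r}$ that attains $F_{t-1}(r)$ to within $\delta$. We may take its weights to be rational, because the expression in (A.6) is continuous in the weights for a fixed support. The support points of these laws are the possible types at length $t$.

Only finitely many laws occur. So for a common $n$, each is uniform on a list of $n$ types, with repetitions allowed. Take $\mathcal V=\{0,1\}^2\times\mathbb Z_n$. At a prefix $s$ of length $t-1$ and type $r$, proceed as follows.

1. Use the next-token distributions of Lemma A.2 for $\alpha_t$ and $z=r/\bar\nu_{t,r}$, with a uniform $\mathbb Z_n$ coordinate. They depend only on $(t,r)$.
2. Draw an independent uniform shift $\zeta_s\in\mathbb Z_n$. The child with token $(b,i)$ receives the type in position $i+\zeta_s$ of the list for $\nu_{t,r}$.

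Set $u_j=\beta\log(\pi_j/\pi_0)$, so that $\pi_j$ is the optimal teacher for $u_j$.

Under $q_1(\cdot|s)$, the $\mathbb Z_n$ coordinate is uniform. The mean type of a child is thus $\bar\nu_{t,r}$, whatever the shift. So the types satisfy the recursion in (A.1), and they equal 1 at complete items. They therefore coincide with $\rho$, and every choice of shifts gives a task in the class.

**Bounding Every Rule.** Fix a rule. Let $\mathcal F_s$ be generated by the types of $s$ and its ancestors. Everything the rule reads at $s$ is $\mathcal F_s$-measurable, and hence so is $q(\cdot|s)$. Given $\mathcal F_s$, the type of each fixed child $sv$ has law $\nu_{t,r}$.

Write $\mathcal M[X|\mathcal F]=D\log\mathbb E[e^{X/D}|\mathcal F]$, or $\mathbb E[X|\mathcal F]$ when $D=\infty$. This operation has the tower property. We claim that

$$\mathcal M[W(s)\mid\mathcal F_s]\ge F_{|s|}(\rho(s))-2\delta\,(T-|s|).$$

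The claim holds at complete items. Suppose it holds at length $t$, and let $s$ have length $t-1$ and type $r$. For every token $v$, the tower property gives

$$\mathcal M[W(sv)\mid\mathcal F_s]\ge c_s:=\mathcal M_{\nu_{t,r}}(F_t)-2\delta(T-t).$$

For finite $D$, (A.2) expresses $e^{W(s)/D}$ as a nonnegative combination of the $e^{W(sv)/D}$. Its coefficients are $\mathcal F_s$-measurable and sum to $e^{\mathcal B_q(0)/D}$. For $D=\infty$, we have $W(s)=\mathcal B_q(0)+\mathbb E_{v\sim q}W(sv)$. In both cases, Lemma A.2 yields

$$\begin{aligned}\mathcal M[W(s)\mid\mathcal F_s]&\ge c_s+\mathcal B_q(0)\\&\ge c_s-\ell_{\theta_t}(r/\bar\nu_{t,r})-\delta\\&\ge F_{t-1}(r)-2\delta(T-t+1).\end{aligned}$$

This proves the claim. At the root, (A.3) gives $\mathcal M[\mathrm{Gap}]\ge R-(2T+1)\delta$. Some member of the family therefore has at least this gap, and for $C=\infty$ the bound holds on average. Rescaling $\delta$ completes the proof. ∎

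### A.4 Proof of Theorem 3.1(ii)

Apply Theorem 3.2 with $\alpha_t=\alpha$, and with $I_t=[a,\kappa a]$ for $t<T$.

**The Growth Rate.** On $(0,1+D)$, define

$$G(x)=\max_{x'\in(0,1+D)}\{\Phi(x')-\ell_\theta(x/x')\}-\Phi(x).$$

The derivative of the maximand in $\log x'$ is $1+\theta-\varphi(x')$ for $x'<x$, and $1-\varphi(x')$ for $x'>x$. By Lemma A.3(b), the maximizer is the point of $[1,\kappa^\star]$ nearest to $x$. Hence $G=0$ on $[1,\kappa^\star]$, and

$$G(x)=\int_x^1\big(1-\varphi(w)\big)\frac{dw}w\quad(x<1),\qquad G(x)=\int_{\kappa^\star}^x\big(\varphi(w)-1-\theta\big)\frac{dw}w\quad(x>\kappa^\star).$$

So $G$ is continuous, strictly monotone on each side of $[1,\kappa^\star]$, and tends to infinity at both ends of its domain. Each positive level is attained at exactly two points $x_-<1$ and $x_+>\kappa^\star$. As the level rises, the ratio $x_+/x_-$ increases continuously from $\kappa^\star$ to $\infty$. Since $\kappa>\kappa^\star$, there is a unique $\gamma>0$ with

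$$G(x_-)=G(x_+)=\gamma,\qquad x_+=\kappa x_- .\tag{A.7}$$

Moreover, $G\le\gamma$ on $[x_-,x_+]$.

**Solving the Recursion.** For $t<T$, rescale the argument of $F_t$ by $x_-/a$, so that the window becomes $[x_-,x_+]$. This leaves (A.6) unchanged between lengths below $T$. The function $F_{T-1}-\Phi$ is bounded on the window, independently of $T$.

Suppose $F_t\le\Phi+c$ on the window. Then Lemma A.3(a) gives

$$F_{t-1}\le\Phi+G+c\le\Phi+c+\gamma .$$

Suppose instead that $F_t\ge\Phi+c'$ at both endpoints. Take $\nu$ supported on $\{x_-,x_+\}$, with mean 1 when evaluating $F_{t-1}(x_-)$ and mean $\kappa^\star$ when evaluating $F_{t-1}(x_+)$. These means are the maximizers in $G$, so

$$F_{t-1}(x_\pm)\ge\Phi(x_\pm)+c'+\gamma .$$

Iterating both bounds gives $R=\gamma T+O(1)$.

**Lookahead.** Take the hard family for length $\lfloor T/(k+1)\rfloor$. Insert $k$ filler positions after each original position, and pad the end to length $T$. At a filler position, every model is uniform and children inherit their parent's type. The resulting tasks remain in the class.

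A newly drawn type first affects a next-token distribution $k+1$ tokens after the prefix at which it is drawn. By the time the rule can read that distribution, the relevant type is already that of the current prefix or of an ancestor. So $q(\cdot|s)$ is still $\mathcal F_s$-measurable.

At filler positions $h\equiv1$, so $\mathcal B_q(0)\ge0$. The induction of A.3 therefore gives a gap of at least $\gamma\lfloor T/(k+1)\rfloor-O(1)$. ∎

### A.5 Proof of Corollary 3.3 and the Examples

**Corollary 3.3.** For $\eta=0$, we have $1-1/\kappa^\star=\alpha C/(C+1)$. The stated $C$ makes $\kappa^\star=\kappa$. It follows that $\omega=\theta=\alpha/(1-\alpha)$ and $1+1/C=\alpha\kappa/(\kappa-1)$. Theorem 3.1(i) gives (a). A smaller $C$ makes $\kappa^\star<\kappa$, so Theorem 3.1(ii) gives the final statement.

For (b), split $\mathrm{KL}(\pi\|q)$ over $S$ and its complement. The binary entropy is at most $\log2$, so

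$$\mathcal L_q(\pi)\ge\pi(S)\,\mathrm{KL}\big(\pi(\cdot|S)\,\|\,q\big)-\log2 .$$

Now apply (a) to the student $\pi(\cdot|S)$.

For (c), let $S$ be the event in question, and assume it is nonempty. The student $q(\cdot|S)$ has loss $\log(1/q(S))$. Applying (a) to it gives $\log(1/q(S))\ge\tau$. ∎

**Bounded Objectives.** If $X\in[1,B]$, then

$$\mathbb EX^2\le(1+B)\,\mathbb EX-B\le\frac{(1+B)^2}{4B}(\mathbb EX)^2 .$$

Condition on a prefix and take $X=e^{u_1/\beta}$, $Y=e^{u_2/\beta}$ and $B=e^{L/\beta}$. Cauchy–Schwarz gives $\rho\le\cosh^2(L/2\beta)$. The same argument for $B/X$ and $Y$, under the law tilted by $X$, gives the same bound on $1/\rho$. Finally, $\cosh^4(0.6)<2$, and $(\kappa-1)\log\kappa=O(L^4/\beta^4)$ in this range.

**Nearly Independent Objectives.** Rescale $\pi_0/\mu$ to a function $f$ with values in $[1,M]$, and let $X_j=e^{u_j/\beta}$. Conditionally on a prefix,

$$\rho=\frac{\mathbb E_\mu\big[f\prod_jX_j\big]\,(\mathbb E_\mu f)^{m-1}}{\prod_j\mathbb E_\mu[fX_j]} .$$

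Independence under $\mu$ and the bounds $1\le f\le M$ give $M^{-m}\le\rho\le M^m$.

**Token-Additive Objectives.** The prefix's contribution cancels between the numerator and denominator of $\rho$. What remains depends only on $|s|$. ∎
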